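\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\attn}{\boldsymbol{\alpha}}
\newcommand{\readout}{\boldsymbol{\beta}}
\newcommand{\score}{\boldsymbol{\gamma}}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Three-Phase Training of a Shallow Transformer:\\ A Short Proof Through Hard Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han and Ghoshdastidar proved that a single-head transformer learns to detect an unknown symbol in words of unbounded length if one gradient step on the output layer precedes one step on the attention, after which the output layer is trained again. Their proof solves the final least-squares problem in closed form and bounds the spectrum of its Hessian. We give a one-page proof that does neither. Under hard attention, the last phase consists of two uncoupled geometric sequences, and an exact identity shows that softmax attention perturbs them only in proportion to the attention that misses the target. The hypotheses and their constants are unchanged, and the risk bound improves from $\varepsilon$ to $\varepsilon^2$. We also give a shorter proof of their companion theorem that training the attention first fails.
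\end{abstract}

\section{Introduction}

\emph{Why does a transformer learn a language from a single attention update? How much must one know about the loss landscape to prove it?}
In feedforward networks, one gradient step on the first layer can already produce useful features \citep{Ba22}. \citet{HG26} examined the analogous statement for a shallow transformer and the occurrence language, which consists of the words containing an unknown symbol. Their main theorem says that one attention step suffices if an output step comes before it. A companion theorem says that the attention step cannot come first.

Most of their proof of the main theorem concerns the last phase, in which the attention is frozen and the output layer is trained. It computes the minimizer of the risk and the minimal value, bounds both, block-diagonalizes the Hessian, estimates the entries of one block, and bounds the least eigenvalue of that block through its determinant and trace. We show that all of these steps can be omitted.

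\paragraph{Contributions.}
The proofs below are self-contained. Theorems~\ref{thm:negative} and~\ref{thm:main} carry the same numbers as in \citet{HG26}, and they are proved independently of each other.

\textit{A short proof of the main theorem.}
Appendix~\ref{app:main} proves Theorem~\ref{thm:main} for the full original range of alphabet sizes, step sizes and step counts. The last phase is handled by one pointwise identity and the triangle inequality. In the attention step, the variance of a binomial variable replaces the exact conditional moments and the logarithmic series of the original proof.

\textit{Sharper guarantees from the same identity.}
The proof bounds the risk by $\varepsilon^2$ in place of $\varepsilon$. It also shows that, when the first step is small, the number of steps need not depend on the alphabet size (Corollary~\ref{cor:fast}).

\textit{One lower bound for two impossibility results.}
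Proposition~\ref{prop:lower} shows that no output layer works when the attention weight of the target is at most average. The failure of output-only training and of attention-first training both follow.

\paragraph{Relation to prior work.}
We know of no earlier proof of either theorem besides that of \citet{HG26}, and we keep several of their ideas. For Theorem~\ref{thm:main}, these are the reduction by symmetry, the evaluation of the first step, the sign argument in the second step, and the use of the word length to bound the attention that misses the target. Their finite-sample corollary already measures the output weights against the ideal vector $2\mathbf e_s$, by a convexity argument of the kind used by \citet{JT18}. That argument gives an error of order $1/T$ after $T$ steps, so it does not yield the logarithmic step count of Theorem~\ref{thm:main}. For Theorem~\ref{thm:negative}, we keep their averaging over targets and their insertion of the target into negative words. A single use of Markov's inequality replaces their case analysis and Paley--Zygmund estimate.

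Few-step training of an attention head has also been studied for other data models. \citet{Oymak23} analyze three gradient steps on a contextual mixture model. \citet{Barnfield25} update the output, then the query, and then refit the output, for a signal hidden among Gaussian tokens. Both works fix the input length. Hard attention as an idealization of softmax is standard in work on expressivity \citep{Merrill22}; here it is applied to the gradient updates.

\section{Problem Formulation}\label{sec:problem}
We recall the setting of \citet{HG26}.

\paragraph{Language and data.}
Fix $d\ge3$ and a target symbol $s\in[d]=\{1,\dots,d\}$, and put $p=1/(d-1)$. A random word $w\sim\rho$ has length $m\ge1$ with probability $p(1-p)^{m-1}$. Given its length, its symbols are independent and uniform on $[d]$. The word is \emph{positive}, with label $y=1$, if it contains $s$. Otherwise it is \emph{negative}, with label $y=-1$.

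\paragraph{Architecture.}
The parameters are the attention weights $\attn\in\mathbb R^d$ and the output weights $\readout\in\mathbb R^d$. If $C_i(w)$ counts the occurrences of $i$ in $w$, then the attention scores and the prediction are
\[
\gamma_i(w)=\frac{C_i(w)e^{\alpha_i}}{\sum_{j=1}^d C_j(w)e^{\alpha_j}},
\qquad
f_{\attn,\readout}(w)=\readout^\top\score(w)-1 .
\]

\paragraph{Loss and training.}
Training is by gradient descent (GD), one layer at a time, on the population risk
\[
\cL_s(\attn,\readout)=\tfrac12\,\E\big[(f_{\attn,\readout}(w)-y)^2\big].
\]

\section{Failure of Attention-First Training}\label{sec:negative}
We begin with a condition on the attention that no output layer can repair.

\begin{proposition}[At most average attention on the target forces constant risk]\label{prop:lower}
Let $d\ge3$. If $\alpha_s\le\frac1d\sum_{i=1}^d\alpha_i$, then $\cL_s(\attn,\readout)\ge 1/540$ for every $\readout\in\mathbb R^d$.
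\end{proposition}

Every fixed $\attn$ meets this condition for some $s$, so output-only training fails for some target. This recovers Proposition~3 of \citet{HG26}. The condition also holds for some target after one gradient step from uniform attention.

\begin{theorem}[One attention step followed by output training fails]\label{thm:negative}
Let $d\ge3$, $\tilde\readout\in\mathbb R^d$ and $\eta>0$. For each target $s$, let $\attn^{(s)}=-\eta\nabla_{\attn}\cL_s(\mathbf 0,\tilde\readout)$. Then
\[
\max_{s\in[d]}\ \inf_{\readout\in\mathbb R^d}\ \cL_s(\attn^{(s)},\readout)\ \ge\ \frac1{540}.
\]
\end{theorem}

The original theorem assumes $d\ge9$, and its proof gives the constant $1/6912$. The two results of this section are proved in Appendices~\ref{app:lower} and~\ref{app:negative}.

\section{Success of Three-Phase Training}\label{sec:positive}
The three-phase plan starts at $\attn=\readout=\mathbf 0$.

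\smallskip
\noindent\textit{Phase 1:} Set $\readout'=-\eta_1\nabla_{\readout}\cL_s(\mathbf 0,\mathbf 0)$.

\noindent\textit{Phase 2:} Set $\attn'=-\eta_2\nabla_{\attn}\cL_s(\mathbf 0,\readout')$.

\noindent\textit{Phase 3:} From $\readout(0)=\readout'$, iterate $\readout(t+1)=\readout(t)-\eta_3\nabla_{\readout}\cL_s(\attn',\readout(t))$, and set $\readout''=\readout(T)$.

\begin{theorem}[The three-phase plan learns every target]\label{thm:main}
Let $d\ge3$, $s\in[d]$ and $\varepsilon\in(0,1)$. If
\[
0<\eta_1<\frac{d-1}2,\qquad
\eta_2>\frac{20(d-1)^2}{\eta_1}\ln\frac{8d}{\varepsilon},\qquad
\eta_3=1,\qquad
T\ge4d\ln\frac{16d}{\varepsilon},
\]
then $\cL_s(\attn',\readout'')\le\varepsilon^2<\varepsilon$.
\end{theorem}

Appendix~\ref{app:main} contains the full proof. We describe its idea and one consequence.

\paragraph{The role of hard attention.}
Suppose that the head put all of its attention on $s$ whenever $s$ is present. Positive words would then train only $\beta_s$, and negative words only the other output weights, which are all equal by symmetry. Each label has probability $1/2$. Hence a step of Phase~3 would multiply $\beta_s-2$ by $\frac12$ and every other weight by $1-\frac1{2(d-1)}$. The true updates differ from these by terms proportional to the attention that misses the target, and Phase~2 makes those terms negligible.

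\paragraph{Number of steps.}
Of the two rates, only that of the non-target weights depends on $d$. If the first step leaves those weights small, the slow rate plays no part.

\begin{corollary}[A step count independent of the alphabet]\label{cor:fast}
If moreover $\eta_1\le d\varepsilon/4$, then the condition on $T$ in Theorem~\ref{thm:main} can be replaced by $T\ge\log_2(8/\varepsilon)$.
\end{corollary}

The proof is in Appendix~\ref{app:fast}.

\section{Discussions}
Once the attention is concentrated on the target, the output layer follows two nearly uncoupled scalar recursions. Its convergence can be read from them without locating the optimum.

\paragraph{Other length distributions.}
The proof of Theorem~\ref{thm:main} uses three properties of the length distribution: the labels are balanced, $\E|w|\le d$, and $\prob(|w|\ge2)\ge\frac12$. The theorem therefore holds for every length distribution with these properties.

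\paragraph{Finite samples.}
Empirical gradients break the symmetry among the non-target symbols. Our argument uses that symmetry, so it does not replace the finite-sample analysis of \citet{HG26}.

\subsection*{AI use statement}
This note, including its proofs, was written by an AI system. The proofs have not been checked in a proof assistant.

\begin{thebibliography}{9}
\bibitem[Ba et~al.(2022)]{Ba22}
J.~Ba, M.~A. Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu, and G.~Yang.
High-dimensional asymptotics of feature learning: How one gradient step improves the representation.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Barnfield et~al.(2025)]{Barnfield25}
N.~Barnfield, H.~Cui, and Y.~M. Lu.
High-dimensional analysis of single-layer attention for sparse-token classification.
arXiv:2509.25153, 2025.

\bibitem[Han and Ghoshdastidar(2026)]{HG26}
Y.~Han and D.~Ghoshdastidar.
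Training dynamics of transformers on unbounded inputs: Attention learning can lag output layer learning.
arXiv:2610.20337, 2026.

\bibitem[Ji and Telgarsky(2018)]{JT18}
Z.~Ji and M.~Telgarsky.
Risk and parameter convergence of logistic regression.
arXiv:1803.07300, 2018.

\bibitem[Merrill et~al.(2022)]{Merrill22}
W.~Merrill, A.~Sabharwal, and N.~A. Smith.
Saturated transformers are constant-depth threshold circuits.
\emph{Transactions of the Association for Computational Linguistics}, 10, 2022. arXiv:2106.16213.

\bibitem[Oymak et~al.(2023)]{Oymak23}
S.~Oymak, A.~S. Rawat, M.~Soltanolkotabi, and C.~Thrampoulidis.
On the role of attention in prompt-tuning.
arXiv:2306.03435, 2023.
\end{thebibliography}

\appendix
\section{Proofs for the main results}

\subsection{Notations and Preliminaries}\label{app:prelim}
Let $h(w)=1$ if $w$ is positive and $h(w)=0$ otherwise. This is the score that hard attention would give to $s$. We have
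\begin{equation}\label{eq:negative-mass}
\prob(h=0,\ |w|=m)=p(1-p)^{m-1}\Big(1-\frac1d\Big)^m=\frac1d\Big(1-\frac2d\Big)^{m-1},
\end{equation}
and summing over $m$ gives $\E h=\frac12$. The residual is $r=f_{\attn,\readout}-y=\readout^\top\score-2h$, so that $\cL_s=\frac12\E r^2$ and
\begin{equation}\label{eq:grad}
\frac{\partial\cL_s}{\partial\beta_i}=\E[r\gamma_i],
\qquad
\frac{\partial\cL_s}{\partial\alpha_i}=\E\big[r\gamma_i(\beta_i-\readout^\top\score)\big].
\end{equation}
The integrands are bounded uniformly in $w$ on bounded sets of parameters, which justifies differentiating under the expectation. Since $\sum_i\gamma_i=1$, the derivatives in $\readout$ sum to $\E r$, and those in $\attn$ sum to $0$.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
Adding a constant to all attention weights changes nothing, so assume $\alpha_s=0$. Then $W:=\sum_{i\ne s}e^{\alpha_i}\ge\sum_{i\ne s}(1+\alpha_i)\ge d-1$. For a negative word $z$, put $S(z)=\sum_iC_i(z)e^{\alpha_i}$. Let $G$ be the set of negative words with $|z|\ge d-1$ and $S(z)\ge(d-1)/2$.

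\textbf{The set $G$ has constant mass.}
In a random negative word of a given length $m\ge d-1$, each symbol $i\ne s$ is absent with probability $(1-\frac1{d-1})^m\le1/e$. The sum of $e^{\alpha_i}$ over these absent symbols thus has mean at most $W/e$. By Markov's inequality, it exceeds $W/2$ with probability at most $2/e<3/4$. When it does not, $S(z)\ge W/2$. Summing \eqref{eq:negative-mass} over $m\ge d-1$ gives
\[
\rho(G)\ge\frac14\cdot\frac12\Big(1+\frac2{d-2}\Big)^{-(d-2)}\ge\frac1{8e^2}>\frac1{60}.
\]

\textbf{Three words cannot all be fitted.}
For $z\in G$, consider $z$, the concatenation $zs$, and the one-letter word $s$. Write $S=S(z)$. By the definition of the model, $r(s)=\beta_s-2$ and $r(zs)+2=(S\,r(z)+\beta_s)/(S+1)$. Hence
\[
2=r(z)-\Big(1+\frac1S\Big)r(zs)+\frac{r(s)}S .
\]
As $S\ge(d-1)/2\ge1$, the Cauchy--Schwarz inequality yields
\[
Q(z):=r(z)^2+r(zs)^2+\frac{r(s)^2}{(d-1)^2}\ \ge\ \frac{4}{1+4+4}=\frac49 .
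\]
Inserting one $s$ into $z$ produces $|z|+1\ge d$ distinct words. Each has residual $r(zs)$ and probability $\rho(z)(1-p)/d\ge\rho(z)/(2d)$, and different words $z$ produce disjoint sets. The word $s$ is not among them, and has probability $p/d\ge\frac1{2(d-1)^2}$. Therefore
\[
2\cL_s=\E r^2\ge\frac12\sum_{z\in G}\rho(z)Q(z)\ge\frac12\cdot\frac1{60}\cdot\frac49=\frac1{270}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:negative}}\label{app:negative}
\begin{proof}
At $(\mathbf 0,\tilde\readout)$, neither $\score$ nor $F=\tilde\readout^\top\score$ depends on the target. Since $\gamma_s$ vanishes on words without $s$, \eqref{eq:grad} gives $\partial\cL_s/\partial\alpha_s=\E[(F-2)\gamma_s(\tilde\beta_s-F)]$. These numbers sum to zero over $s$, so $\alpha^{(s)}_s\le0$ for some $s$. The coordinates of $\attn^{(s)}$ sum to zero by Appendix~\ref{app:prelim}, so Proposition~\ref{prop:lower} applies to this $s$.
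\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
The risk and the initialization are invariant under permutations of the non-target symbols, and hence so is every iterate. Write $a=\beta_s$, $b=\beta_j$ and $\Delta=\alpha_s-\alpha_j$ for $j\ne s$, and put $g=\gamma_s$. Then $r=ag+b(1-g)-2h$. The $d-1$ non-target derivatives in each layer are equal, and their sum is known from Appendix~\ref{app:prelim}. An output step of size $\eta$ is therefore
\begin{equation}\label{eq:output-step}
a^+=a-\eta\,\E[rg],\qquad b^+=b-\frac{\eta}{d-1}\,\E[r(1-g)],
\end{equation}
and an attention step is
\begin{equation}\label{eq:attention-step}
\Delta^+=\Delta-\frac{\eta d}{d-1}\,(a-b)\,\E[rg(1-g)].
\end{equation}

\textbf{First Phase.}
Here $r=-2h$, $hg=g$ and $\E g=1/d$. So \eqref{eq:output-step} gives
\[
a=\frac{2\eta_1}d,\qquad b=\frac{\eta_1(d-2)}{d(d-1)},\qquad a-b=\frac{\eta_1}{d-1}.
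\]
In particular $0<b<a<1$.

\textbf{Second Phase.}
Whenever $g>0$ the word is positive, and then $r<-1$. Given the length $m$, the variable $mg$ is binomial with parameters $m$ and $1/d$. By its variance formula, and because $\prob(m\ge2)\ge\frac12$,
\[
\E[g(1-g)]=\frac{d-1}{d^2}\,\E\Big[1-\frac1m\Big]\ge\frac{d-1}{4d^2}.
\]
So \eqref{eq:attention-step} produces the gap
\[
\Delta\ge\frac{\eta_1\eta_2}{4d(d-1)}\ge\frac{5(d-1)}{d}\ln\frac{8d}\varepsilon\ge2\ln\frac{8d}{\varepsilon}.
\]
From now on the attention is $\attn'$. Let $\ell=h-g\in[0,1]$ be its deviation from hard attention. On a negative word $\ell=0$. On a positive word, $\ell$ is the total attention on the non-target positions, and each of them receives at most $e^{-\Delta}$. Since $\E m=d-1$,
\begin{equation}\label{eq:leak}
\delta:=\E\ell\le d\,e^{-\Delta}\le\frac{\varepsilon^2}{64d}.
\end{equation}

\textbf{Third Phase.}
Put $u=a-2$ and $M=\max(|u|,|b|)$. On a negative word, $g=\ell=0$ and $r=b$. On a positive word, $g=1-\ell$ and $r=u-(a-b)\ell$. Hence every word satisfies
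\[
rg=uh-(a-b+r)\ell,\qquad r(1-g)=b(1-h)+r\ell .
\]
As $\E h=\frac12$ and $\eta_3=1$, the update \eqref{eq:output-step} is exactly
\begin{equation}\label{eq:key}
u^+=\frac u2+\E[(a-b+r)\ell],
\qquad
b^+=\Big(1-\frac1{2(d-1)}\Big)b-\frac{\E[r\ell]}{d-1}.
\end{equation}
From $r=ug+b(1-g)-2\ell$ we get $|r|\le M+2\ell$, and clearly $|a-b|\le2M+2$. Both expectations in \eqref{eq:key} are thus at most $(3M+4)\delta$ in absolute value. By \eqref{eq:leak},
\begin{equation}\label{eq:contract}
M^+\le\Big(1-\frac1{2d}\Big)M+(3M+4)\delta\le\Big(1-\frac1{4d}\Big)M+4\delta .
\end{equation}
The phase starts with $M\le2$, so after $T$ steps
\[
M\le2e^{-T/(4d)}+16d\delta\le\frac{\varepsilon}{8d}+\frac{\varepsilon^2}4\le\frac\varepsilon2 .
\]
Finally, since $\ell^2\le\ell$,
\begin{equation}\label{eq:risk}
\cL_s(\attn',\readout'')\le\tfrac12\,\E\big[(M+2\ell)^2\big]\le M^2+4\delta\le\varepsilon^2 .
\end{equation}
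This proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fast}}\label{app:fast}
\begin{proof}
Since $4\delta\le\frac1{2d}$, inequality \eqref{eq:contract} keeps $M\le2$ throughout Phase~3. Hence $|r|\le4$ and $|a-b+r|\le10$ at every step. The phase starts with $|u|\le2$ and $|b|\le\eta_1/d\le\varepsilon/4$. Iterating the two recursions in \eqref{eq:key} separately gives, after $T$ steps,
\[
|u|\le2^{1-T}+20\delta,\qquad |b|\le\frac\varepsilon4+8\delta .
\]
By \eqref{eq:leak}, $20\delta\le\varepsilon/4$. So $M\le\varepsilon/2$ whenever $T\ge\log_2(8/\varepsilon)$, and \eqref{eq:risk} applies.
\end{proof}

\end{document}
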